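# Which prediction models improve a kernel estimate without adding bias when group membership is missing at random?

Claude

*Autonomous unpublished manuscript*

## Abstract

When disease status is missing at random, a kernel estimate for the diseased subpopulation can be built from the fitted values of a correct parametric prediction model. It has the same leading bias as the complete-data estimate and a smaller variance. We ask for which models the variance can be reduced while the mean stays exactly that of the complete-data estimate. We treat the density multiplied by the prevalence, with continuous covariates on a cube and known verification probabilities bounded away from zero.

For any separable model, the reduction is asymptotically all or nothing at each covariate value. For an analytic parametric model there is no reduction, at any sample size, unless the prediction functions are ratios of members of one finite-dimensional space. For these rational models, an explicit unbiased estimate asymptotically attains the oracle integrated variance at almost every parameter value. We also find their best unbiased asymptotic variance at a fixed bandwidth. In a generalized linear model with an infinitely differentiable inverse link and unrestricted coefficients, a reduction is possible if and only if the inverse link is a rational function. Thus the logit, probit and complementary log-log models give none, whereas the linear odds model gives all of it.

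**Keywords:** completeness; kernel smoothing; link function; missing at random; prediction model; unbiased estimation

## 1 Introduction

In a two-stage diagnostic study, a test result and covariates are recorded for everyone, but disease status is verified for only some subjects. The distribution of the test result among the diseased must then be estimated without knowing exactly who belongs to that group. Tang et al. (2012) weighted the verified cases by their inverse verification probabilities. He et al. (2017) used a prediction model instead. Their mean score (MS) estimate replaces each missing status by a fitted probability, and their Begg–Greenes (BG) estimate replaces every status in this way.

The BG estimate has the same asymptotic bias as the estimate from fully verified data, yet its variance is smaller. Cheng and Chu (2004) and Fokianos (2004) found related gains in density ratio models. The agreement of the biases is only asymptotic, however. The complete-data estimate is exactly unbiased for the smoothed target, and inserting fitted probabilities destroys this property. It is natural to ask whether a better construction could keep both the exact mean and the smaller variance.

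Unbiasedness and efficiency are known to conflict in some models. Portnoy (1977) proved that minimum variance unbiased estimates are efficient in regular exponential families under a lattice or smoothness condition, and showed that some such condition is needed. Pfanzagl (1993) gave a further counterexample, and Mattner (1996) showed that order statistics are generically complete even in smooth parametric models. In logistic regression with continuous covariates, the sufficient statistic determines all the responses (see Barber and Janson, 2022). For that one link and complete data, a negative answer to our question follows from this fact and the completeness of exponential families.

Our argument rests on polynomial identities among the disease probabilities of different subjects. The use of polynomial constraints to produce unbiased estimates of zero goes back to Wijsman (1958) and Linnik (1968). In panel data, such identities are the moment conditions of Bonhomme (2012). Chamberlain (2010) and Davezies et al. (2023) study links for which an individual intercept can be eliminated, and the logit is favorable there. Here the slopes must be eliminated as well, and the answer is different. To our knowledge, the models and links that permit an unbiased gain have not been characterized before.

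Section 2 fixes notation and reviews the existing estimates. Section 3 gives the characterization and the new estimate, and Section 4 treats a fixed bandwidth. Examples are in Section 5 and a discussion is in Section 6.

## 2 Existing Methods

For $n$ independent, identically distributed subjects, let $T_i$ be the test result, $\mathbf x_i$ the covariates (possibly none), $D_i$ the disease indicator and $R_i$ the verification indicator. Put $z_i=(T_i,\mathbf x_i)\in\mathcal Z=[0,1]^q$. We observe $O_i=(z_i,R_i,R_iD_i)$. The density $g$ of $z_i$ belongs to the class $\mathcal G$ of positive continuous densities on $\mathcal Z$. Throughout we assume

$$R\perp D\mid z,\qquad \pi(z)=\Pr(R=1\mid z)\ \text{is known},\qquad \pi\ge\pi_0>0. \tag{2.1}$$

Write $d(z)=\Pr(D=1\mid z)$ and $v=d(1-d)$. A subscript $i$ on a function means evaluation at $z_i$.

A *prediction model* is a class $\mathcal D$ of measurable functions $d:\mathcal Z\to(0,1)$. We assume it is *separable*: every member is the pointwise limit of a sequence from one countable subclass.

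Let $K$ be a bounded symmetric density, $K_h=K(\cdot/h)/h$ and $R(K)=\int K^2$. If $p$ is the prevalence and $f$ is the density of $T$ among the diseased, then

$$\varphi_h(t)=E[D\,K_h(t-T)]=p\,(K_h*f)(t).$$

The estimates of He et al. (2017) are ratios, with a numerator that estimates $\varphi_h(t)$ and a denominator that estimates $p$. Both targets have the form $\theta_w=E[w(z)D]$ for a bounded function $w$, and we study these rather than the ratio.

For a given $d$, consider the numerators $n^{-1}\sum_iW_iK_h(t-T_i)$ below. Each has integrated variance $cR(K)/(nh)+O(1/n)$.

| Estimate | $W_i$ | $c$ |
|---|---|---|
| Oracle BG, denoted $\tilde\varphi_{BG}$ | $d_i$ | $E(d^2)$ |
| Oracle MS | $d_i+R_i(D_i-d_i)$ | $E(d^2+\pi v)$ |
| Complete data | $D_i$ | $E(d^2+v)$ |
| Augmented inverse weighting | $d_i+R_i(D_i-d_i)/\pi_i$ | $E(d^2+v/\pi)$ |

The last estimate (Robins et al., 1994) stays unbiased when the function $d$ used in it is wrong, so it needs no model. The first two do not. He et al. (2017) showed that fitting a correct parametric model leaves their leading variances unchanged.

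We call an estimate $\psi$ of $\theta_w$ *unbiased* if

$$E_{g,d}\,\psi=\theta_w\quad\text{for all } g\in\mathcal G,\ d\in\mathcal D. \tag{2.2}$$

An unbiased estimate of $\varphi_h$ therefore has exactly the smoothing bias of the complete-data estimate. The question is where its variance can lie between the first and last rows of the table.

## 3 Unbiased Estimates Based on Prediction Models

A *relation* at $(z_1,\dots,z_k)$ is a polynomial $F(\delta_1,\dots,\delta_k)$, of degree at most one in each variable, such that

$$F\{d(z_1),\dots,d(z_k)\}=0\quad\text{for every } d\in\mathcal D. \tag{3.1}$$

Fix $d\in\mathcal D$. Call $z_1$ *predictable* if, for some $k\ge2$ and a set of $(z_2,\dots,z_k)$ of positive measure, there is a relation with $\partial_1F(d_1,\dots,d_k)\ne0$. Let $S_d$ be the set of predictable points. It depends on neither $g$ nor $\pi$.

**Theorem 1** *Assume (2.1), let $\mathcal D$ be separable, and fix $g\in\mathcal G$ and $d\in\mathcal D$.*

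*(a) For every $n$, every unbiased estimate $\psi$ of $\theta_w$ satisfies*

$$n\operatorname{Var}\psi\ \ge\ \operatorname{Var}(wd)+E\Big[w^2\frac v\pi\,1\{z\notin S_d\}\Big]. \tag{3.2}$$

*(b) As $h\to0$ and $nh\to\infty$, the infimum of $\int\operatorname{Var}\psi(t)\,dt$ over estimates that are unbiased for $\varphi_h(t)$ at every $t$ equals*

$$\frac{R(K)}{nh}\Big\{E(d^2)+E\Big[\frac v\pi\,1\{z\notin S_d\}\Big]+o(1)\Big\}. \tag{3.3}$$

All proofs are in the Appendix. By Theorem 1, at a given covariate value a model removes either all of the noise due to disease status and verification, or none of it. It remains to find $S_d$, and to attain (3.3) by an estimate that does not depend on $(g,d)$.

Call $\mathcal D=\{d(\cdot;\beta):\beta\in B\}$ *analytic* if $B$ is a connected open subset of a Euclidean space and $d$ is real analytic near $\mathcal Z\times B$. An analytic model is *rational* if there is a finite-dimensional space $\mathcal E$ of functions analytic near $\mathcal Z$ such that, for every $\beta$,

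$$d(\cdot;\beta)\,Q=P\quad\text{for some } P,Q\in\mathcal E,\ Q\ne0. \tag{3.4}$$

The members of $\mathcal E$ need not be polynomials, and the dependence on $\beta$ need not be algebraic.

For a rational model, take linearly independent pairs $(a_j,b_j)\in\mathcal E\times\mathcal E$, $j=1,\dots,r$, and collect them in vectors $\mathbf a(z)$ and $\mathbf b(z)$. Put

$$\rho_\beta=\mathbf a-d(\cdot;\beta)\,\mathbf b,\qquad N_\beta=\{u\in\mathbb R^r:\rho_\beta(z)'u=0\text{ for all }z\}.$$

We call $(\mathbf a,\mathbf b)$ a *representation* if $N_\beta\neq\{0\}$ for all $\beta$ and $\dim N_\beta=1$ for some $\beta$. A parameter with $\dim N_\beta=1$ is *regular*.

Given a representation and $n\ge4r+2$, put $Y_i=R_iD_i/\pi_i$ and divide the sample into two halves. To make predictions in one half, divide the other into $2r+1$ nearly equal parts, numbered $0,\dots,2r$.

1. From part 0, compute a pilot $\bar d:\mathcal Z\to[0,1]$ with $E\int(\bar d-d)^2\to0$. A truncated histogram regression of $Y$ on $z$ will do. Put $\bar\rho=\mathbf a-\bar d\,\mathbf b$.
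2. Let $\hat A$ be the $r\times r$ matrix whose $j$th row is the average over part $j$ of $\bar\rho^{(j)}(z)\{\mathbf a(z)-Y\mathbf b(z)\}'$, where $\bar\rho^{(j)}$ is the $j$th component of $\bar\rho$. Form $\bar A$ in the same way from the remaining $r$ parts.
3. With $\operatorname{adj}$ denoting the adjugate matrix, put
$$\hat P=\mathbf a'(\operatorname{adj}\hat A)\mathbf b,\qquad \hat Q=\mathbf b'(\operatorname{adj}\hat A)\mathbf b,\qquad \bar Q=\mathbf b'(\operatorname{adj}\bar A)\mathbf b,\qquad \gamma=\frac{\bar Q}{\bar Q^2+\sqrt h}.$$

Doing this for both halves, define

$$d_i^*=Y_i+\gamma_i(\hat P_i-Y_i\hat Q_i),\qquad \hat\varphi(t)=\frac1n\sum_{i=1}^nd_i^*K_h(t-T_i). \tag{3.5}$$

The correction to $Y_i$ has mean exactly zero. Because $\gamma_i\hat Q_i$ tends to one, the correction also cancels $Y_i$ and leaves approximately the fitted value $\hat P_i/\hat Q_i$.

**Theorem 2** *Assume (2.1) and let $\mathcal D$ be analytic.*

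*(a) If $\mathcal D$ is not rational, then for every $k$ and almost every $k$-tuple the only relation is zero. Consequently, an estimate that is unbiased under $\mathcal D$ is unbiased for every measurable $d$. For every $n$, $g\in\mathcal G$ and $d\in\mathcal D$ it satisfies*

$$n\operatorname{Var}\psi\ge\operatorname{Var}(wd)+E(w^2v/\pi). \tag{3.6}$$

*If also $\pi\equiv1$, every square-integrable symmetric statistic has uniformly minimum variance among estimates with the same mean.*

*(b) If $\mathcal D$ is rational, it has a representation, and in any representation almost every $\beta$ is regular. The estimate (3.5) is unbiased for $\varphi_h(t)$ at every $t$. For every $g\in\mathcal G$ and every regular $\beta$, as $h\to0$ and $nh\to\infty$,*

$$E\int(\hat\varphi-\tilde\varphi_{BG})^2=o\Big(\frac1{nh}\Big),\qquad \int\operatorname{Var}\hat\varphi(t)\,dt=\frac{R(K)}{nh}\{E(d^2)+o(1)\}. \tag{3.7}$$

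Inequality (3.6) is a bound of the type of Godambe and Joshi (1965), and the last row of the table attains it. In case (a), knowing the model is therefore of no use to an unbiased estimate. With complete data, the ordinary normalized kernel density estimate from the diseased subjects is then the best estimate with its mean. In case (b), knowing the model is asymptotically as good as knowing $d$.

For generalized linear models the distinction depends only on the link, and analyticity is not needed. Let $J$ be an open interval and $G:J\to(0,1)$. Consider

$$d(z;\beta)=G(\beta_0+\beta_1'z),\qquad B=\{\beta:\beta_0+\beta_1'z\in J\text{ for all }z\in\mathcal Z\}. \tag{3.8}$$

**Theorem 3** *Assume (2.1) and (3.8), with $G$ nonconstant and infinitely differentiable.*

*(a) If $G$ is not a rational function, all conclusions of Theorem 2(a) hold. If $G$ is also analytic, they remain true when $B$ is replaced by any nonempty open subset.*

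*(b) If $G$ is a rational function, the model is rational. It has a representation in which every $\beta$ with $\beta_1\ne0$ is regular, so (3.7) holds at all such $\beta$.*

A bounded rational function on the real line has the same limit at both ends. Hence no infinitely differentiable distribution function $G:\mathbb R\to(0,1)$ permits any gain.

## 4 Fixed Bandwidth

As $h\to0$, the cost of estimating finitely many parameters is negligible. For fixed $h$ it is not, and we can ask how many parameters an unbiased estimate has to pay for. The answer is determined by the algebraic closure of the model.

Fix a representation of a rational model. Let $\mathcal I$ be the set of homogeneous polynomials on $\mathbb R^r$ that vanish on $N_\beta$ for every regular $\beta$. At a regular $\beta$, let $u$ span $N_\beta$ and define

$$\mathcal T_\beta=\Big\{\frac{\rho_\beta'x}{\mathbf b'u}\ :\ x\in\mathbb R^r,\ \ \nabla\Phi(u)'x=0\text{ for all }\Phi\in\mathcal I\Big\}\cap L^2(\mathcal Z).$$

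These are the square-integrable first-order changes in $d=\mathbf a'u/\mathbf b'u$ allowed by the polynomial equations of the model. Reading $0/0$ as $0$, put

$$\sigma^2=\operatorname{Var}(wd)+\sup_{s\in\mathcal T_\beta}\frac{\{E(ws)\}^2}{E(\pi s^2/v)}. \tag{4.1}$$

**Theorem 4** *Assume (2.1), let $\mathcal D$ be rational, and fix a bounded $w$.*

*(a) For every $n$, every $g\in\mathcal G$ and every regular $\beta$, each unbiased estimate satisfies $n\operatorname{Var}\psi\ge\sigma^2$.*

*(b) There is one sequence of unbiased estimates $\psi_n$ with $n\operatorname{Var}\psi_n\to\sigma^2$ for all $g\in\mathcal G$ and all regular $\beta$.*

*(c) In model (3.8) with $G$ nonconstant and rational, for almost every $\beta$,*

$$\sigma^2=\operatorname{Var}(wd)+E(w\dot d)'\{E(\pi\dot d\dot d'/v)\}^{-1}E(w\dot d),\qquad \dot d=\partial d/\partial\beta. \tag{4.2}$$

Expression (4.2) is the asymptotic variance of the BG numerator with maximum likelihood fitted values; compare Theorem 3 of He et al. (2017). With a rational inverse link and almost any $\beta$, exact unbiasedness therefore costs nothing to first order, even at a fixed bandwidth.

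## 5 Examples

**Standard links.** Theorem 3(a) covers the logit, probit, complementary log-log, Cauchy and log links. In the logistic simulation design of He et al. (2017), $p=0.5$ and $E(d^2)\approx0.27$. Even with everyone verified, the leading integrated variance of any unbiased estimate is at least about 1.85 times that of BG.

**Additive models.** Suppose the linear predictor contains an arbitrary smooth function of $T$. At distinct test results the probabilities then fill an open set, so there is no nonzero relation and no gain.

**Linear odds.** Let $d/(1-d)=\beta_0+\beta_1T$. With $(\lambda_1,\lambda_2,\lambda_3)=(T_2-T_3,\,T_3-T_1,\,T_1-T_2)$, the polynomial

$$\sum_{i=1}^3\lambda_i\,\delta_i\prod_{j\ne i}(1-\delta_j)$$

is a relation. Theorems 3(b) and 4(c) apply, as they do to the linear probability model.

**A closure larger than the model.** Let $d=\beta+e^\beta T/10$ with $0<\beta<1/2$. Take $\mathbf a=(1,T,0)'$ and $\mathbf b=(0,0,1)'$, so that $u=(\beta,e^\beta/10,1)'$. No nonzero homogeneous polynomial vanishes on this curve, so $\mathcal T_\beta=\operatorname{span}\{1,T\}$. The model has one parameter, but unbiased estimates pay for two.

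**An exceptional parameter.** The model $d=1/2+\beta_1/(1+\beta_2T)$, with $|\beta_1|<1/4$ and $0<\beta_2<1$, is rational. Differentiating a relation in $\beta_1$ at zero gives $\sum_i\partial_iF/(1+\beta_2T_i)=0$ for all $\beta_2$. For distinct $T_i$ this forces every $\partial_iF$ to vanish, so there is no gain at $d\equiv1/2$. The exceptional set in Theorem 2(b) therefore cannot be removed.

## 6 Discussion

The first-order theory of the BG estimate treats all regular parametric prediction models alike. Exact unbiasedness separates them sharply. Two links can be uniformly as close as we please on the relevant range, while one permits the full variance reduction and the other permits none.

The negative results show that, with the usual links, some added bias is unavoidable if the model is to help. They do not show that this bias is large, and they are no argument against the BG estimate in practice. The estimate (3.5) uses sample splitting and can be negative, and we have not studied it in small samples. Dividing it by an estimated prevalence introduces the usual ratio bias.

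Known positive verification probabilities matter here, because (3.5) uses each subject's own inverse-weighted status. A function of the statuses of $m$ other subjects with fixed covariates has its mean in the span of the $2^m$ products of their disease probabilities. So if such functions predict $d(z;\beta)$ without bias at every $z$, the functions $d(\cdot;\beta)$ span a finite-dimensional space. Unbiased prediction from other subjects alone thus requires a submodel of a linear probability model.

We have not classified nonsmooth links or models with discrete covariates.

## Appendix

We write $C$ for constants that do not depend on $n$ or $h$. A nonzero analytic function on a connected domain vanishes only on a null set, and we use this without comment.

Let $\xi(O_1,\dots,O_k)$ be square integrable, and let $U_n$ be its average over ordered tuples of distinct subjects. Put $\xi^*(o)=\sum_l\{E(\xi\mid O_l=o)-E\xi\}$. By Hoeffding (1948),

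$$E\Big\{U_n-E\xi-\frac1n\sum_i\xi^*(O_i)\Big\}^2\le C_k\,\frac{E\xi^2}{n^2}. \tag{A.1}$$

The coefficient vectors of the relations at a $k$-tuple form the null space of $\sum_j2^{-j}m_jm_j'$. Here $m_j$ lists the $2^k$ products $\prod_{i\in A}d(z_i)$, $A\subset\{1,\dots,k\}$, for the $j$th member of the countable subclass. The projection onto this null space is measurable in the tuple. Hence $S_d$, and the least-norm relations used below, are measurable.

Averaging an estimate over permutations of the subjects preserves its mean and does not increase its variance. In lower bounds we may therefore take $\psi$ to be symmetric. Write $\mathbf z=(z_1,\dots,z_n)$. Let $\Psi_{\mathbf z}(\delta)$ be the conditional mean of $\psi$ given $\mathbf z$ when the disease probabilities are $\delta_1,\dots,\delta_n$. It has degree at most one in each $\delta_i$.

**Lemma 1** *If $\psi$ is symmetric and unbiased for $\theta_w$, then $F_{\mathbf z}(\delta)=\Psi_{\mathbf z}(\delta)-n^{-1}\sum_iw_i\delta_i$ is a relation for almost every $\mathbf z$. Moreover,*

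$$E[\psi R_i(D_i-d_i)\mid\mathbf z]=v_i\,\partial_i\Psi_{\mathbf z}(d_1,\dots,d_n), \tag{A.2}$$

$$\operatorname{Var}\psi=n^{-1}\operatorname{Var}(wd)+E\operatorname{Var}(\psi\mid\mathbf z). \tag{A.3}$$

**Proof.** We use the polarization argument of Halmos (1946). Fix $d\in\mathcal D$ and put $\Delta(\mathbf z)=F_{\mathbf z}(d_1,\dots,d_n)$. This function is symmetric and integrable, and $\int\Delta\prod_ig(z_i)\,d\mathbf z=0$ for every positive continuous $g$.

Take $g=1+\sum_{j\le n}\lambda_je_j$ with continuous $e_j$ and small $\lambda_j$. The coefficient of $\lambda_1\cdots\lambda_n$ gives $\int\Delta\prod_ie_i(z_i)\,d\mathbf z=0$. Thus $\Delta=0$ almost everywhere. Applying this to the countable subclass and taking pointwise limits proves the first claim, and (A.3) follows.

Next, $E[\psi(D_i-d_i)\mid\mathbf z]=v_i\partial_i\Psi_{\mathbf z}$. On $\{R_i=0\}$ the estimate does not involve $D_i$, which is independent of all the other variables given $\mathbf z$. That event contributes zero, which proves (A.2). ∎

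**Proof of Theorem 1.** (a) Given $\mathbf z$, the variables $R_i(D_i-d_i)$ are centered and orthogonal, with variances $\pi_iv_i$. Bessel's inequality and (A.2) give

$$\operatorname{Var}(\psi\mid\mathbf z)\ge\sum_i\frac{v_i}{\pi_i}(\partial_i\Psi_{\mathbf z})^2.$$

By the definition of $S_d$ and Fubini's theorem, almost surely $\partial_iF_{\mathbf z}(d_1,\dots,d_n)=0$ whenever $z_i\notin S_d$. For those $i$ we have $\partial_i\Psi_{\mathbf z}=w_i/n$. Now apply (A.3).

(b) For the lower bound, integrate (3.2) over $t$, using $\int K_h^2=R(K)/h$ and $\int\varphi_h^2\le C$.

For the upper bound, fix $k$ and $L$. At each $k$-tuple let $F$ be the relation of least coefficient norm with $\partial_1F(d_1,\dots,d_k)=1$. Set $F=0$ if there is no such relation or if its norm exceeds $L$. Put

$$\kappa(z_1)=\Pr\nolimits_g(F\ne0\mid z_1),\qquad S'=\{\kappa\ge1/L\}\subset S_d.$$

A relation remains a relation when points are added. Hence $\Pr(S_d\setminus S')$ can be made arbitrarily small by taking $k$ and then $L$ large.

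Let $H=F/\kappa(z_1)$ if $z_1\in S'$, and $H=0$ otherwise. With the fixed function $d$, put $Y_i^\circ=d_i+R_i(D_i-d_i)/\pi_i$. Let $\psi(t)$ be the U-statistic with kernel

$$\xi=K_h(t-T_1)\{Y_1^\circ-H(Y_1^\circ,\dots,Y_k^\circ)\}.$$

Under any member of $\mathcal D$, the $Y_i^\circ$ are independent given $\mathbf z$, and their means are that member's disease probabilities. Since $H$ is a relation, $\psi(t)$ satisfies (2.2).

At the fixed $(g,d)$ we have $F(Y_1^\circ,d_2,\dots,d_k)=(Y_1^\circ-d_1)1\{F\ne0\}$. Therefore

$$E(\xi\mid O_1)=K_h(t-T_1)\big[d_1+1\{z_1\notin S'\}(Y_1^\circ-d_1)\big].$$

Its integrated second moment is $h^{-1}R(K)E[d^2+(v/\pi)1\{z\notin S'\}]$. For $l\ge2$ we have $|E(\xi\mid O_l)|\le C\,EK_h(t-T)$, whose square has a bounded integral. The remainder in (A.1) integrates to $O(n^{-2}h^{-1})$. This gives (3.3) with $S'$ in place of $S_d$. Letting $\Pr(S_d\setminus S')\to0$ finishes the proof. ∎

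**Proof of Theorem 2.** (a) Consider the $2^k$ functions $\beta\mapsto\prod_{i\in A}d(z_i;\beta)$. Their Gram determinant over a closed ball in $B$ is analytic in the tuple, and it vanishes exactly when a nonzero relation exists. So for each $k$, nonzero relations exist either almost nowhere or everywhere. We show that the second alternative makes the model rational.

Take the least $k$ for which it occurs. Fix $z_2,\dots,z_k$ so that their $2^{k-1}$ products, collected in a vector $m(\beta)$, are linearly independent. (For $k=1$, take $m=1$.) The Gram matrix of $(m,\,d(z;\cdot)m)$ is analytic in $z$ and singular everywhere. The analytic functions form an integral domain, so Cramer's rule gives an analytic null vector that is not identically zero. Thus

$$\mathbf a(z)'m(\beta)=d(z;\beta)\,\mathbf b(z)'m(\beta)$$

for analytic vectors $\mathbf a,\mathbf b$ that are not both zero.

If $\mathbf b'm$ vanished identically, the independence of $m$ would give $\mathbf b=0$ and then $\mathbf a=0$. Hence (3.4) holds for a dense set of $\beta$, with $\mathcal E$ spanned by the entries of $\mathbf a$ and $\mathbf b$. For any other $\beta$, normalize the pairs $(P,Q)$ along an approximating sequence and pass to a convergent subsequence. The limit is nonzero and satisfies $P=dQ$, so $Q\ne0$. The model is rational.

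In a model that is not rational, Lemma 1 therefore gives $F_{\mathbf z}\equiv0$ almost everywhere. This is unbiasedness for every $d$. Integrability carries over because each member of $\mathcal D$ is bounded away from 0 and 1. Also $S_d$ is null, so (3.6) follows from (3.2).

If $\pi\equiv1$, then $\psi=\Psi_{\mathbf z}(D_1,\dots,D_n)$. Taking $w=0$ shows that a symmetric unbiased estimate of zero vanishes almost surely. This proves the last assertion.

(b) Choose a subspace of $\mathcal E\times\mathcal E$ of least dimension that contains, for every $\beta$, a nonzero pair with $P=d(\cdot;\beta)Q$. Let $(a_j,b_j)$ be a basis. If $\dim N_\beta\ge2$ for all $\beta$, any hyperplane of this subspace would have the same property. So this basis is a representation.

In any representation, $\beta$ is regular exactly when the analytic function $\operatorname{tr}\operatorname{adj}\int\rho_\beta\rho_\beta'\,dz$ is nonzero. Almost every $\beta$ is therefore regular. Note also that $\mathbf b'u\not\equiv0$ for nonzero $u\in N_\beta$. Otherwise $\mathbf a'u\equiv0$ too, contradicting the independence of the pairs.

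*Unbiasedness.* Given part 0, the rows of $\hat A$ are independent, and $\hat A$ has mean $A^\circ=\int\bar\rho\,\rho_\beta'\,g$. Each cofactor is linear in each row that it involves. Hence $\operatorname{adj}\hat A$ has conditional mean $\operatorname{adj}A^\circ$.

The null space of $A^\circ$ contains $N_\beta\ne\{0\}$. If $A^\circ$ has rank $r-1$, its null space equals $N_\beta$ and contains the columns of $\operatorname{adj}A^\circ$. If the rank is smaller, the adjugate is zero. In both cases $\rho_\beta(z)'\operatorname{adj}A^\circ=0$ for all $z$. It follows that

$$d_i^*-d_i=(Y_i-d_i)(1-\gamma_i\hat Q_i)+\gamma_i\,\rho_\beta(z_i)'(\operatorname{adj}\hat A-\operatorname{adj}A^\circ)\,\mathbf b(z_i). \tag{A.4}$$

Given $z_i$, part 0 and $\bar A$, both terms have mean zero. This proves unbiasedness for every $g$ and $\beta$.

*Variance.* Let $\beta$ be regular. All the matrices are bounded, $|\gamma|\le h^{-1/4}$, and

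$$E\|\hat A-A^\circ\|^2+E\|\bar A-A^\circ\|^2\le C/n.$$

The matrix $A^\circ$ converges in probability to $E(\rho_\beta\rho_\beta')$, whose adjugate is $\lambda uu'$ with $\lambda>0$ and $u$ spanning $N_\beta$. Thus $\bar Q(z)$ converges in probability to $\lambda\{\mathbf b(z)'u\}^2$, which is nonzero almost everywhere. Since

$$1-\gamma\hat Q=\frac{\sqrt h}{\bar Q^2+\sqrt h}+\gamma(\bar Q-\hat Q),$$

bounded convergence and $n\sqrt h\to\infty$ give $E(1-\gamma_i\hat Q_i)^2\to0$.

Now sum (A.4) over one half with weights $K_h(t-T_i)/n$. Given the other half, the first terms are independent and centered. Their sum has integrated mean square at most

$$C(nh)^{-1}E(1-\gamma_i\hat Q_i)^2=o\{(nh)^{-1}\}.$$

The second terms are bounded by $Ch^{-1/4}\|\hat A-A^\circ\|$, which is independent of the half being summed. Since $E\int\{n^{-1}\sum_iK_h(t-T_i)\}^2dt\le C$, their sum has integrated mean square $O(n^{-1}h^{-1/2})$. Adding the two halves proves the first statement in (3.7), and the second follows from it. ∎

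For Theorem 3 we need Kronecker's theorem (Gantmacher, 1959, Chapter XV). A formal series $\sum_jc_js^j$ is rational if and only if the Hankel matrix $(c_{i+j+1})_{i,j\ge0}$ has finite rank. The rank $m$ then equals $\max(\deg P,\deg Q)$ for the reduced fraction $P/Q$, and the leading $m\times m$ minor is nonzero. The next lemma adapts the Baire category argument that Corominas and Sunyer Balaguer (1954) used for polynomials.

**Lemma 2** *If $G$ is infinitely differentiable on $J$ and its Taylor series at every point is rational, then $G$ is a rational function.*

**Proof.** Let $X_m$ be the set of points where the Hankel rank is at most $m$. These sets are closed in $J$ and cover it. Let $X$ be the closed set of points that have no neighborhood on which $G$ is rational. Since $J$ is connected, it suffices to show that $X$ is empty.

Suppose not. Baire's theorem gives an integer $m$ and an open interval $I\subset J$ with $\emptyset\ne X\cap I\subset X_m$. Take $m$ as small as possible among all such pairs.

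On each component of $I\setminus X$, the function $G$ is rational. The component has an endpoint in $X\cap I$, where this rational function has the same Taylor series as $G$. Its degree is therefore at most $m$. Hence $I\subset X_m$.

By minimality, some $\alpha\in X\cap I$ has rank exactly $m$. Near $\alpha$ the leading minor of order $m$ is nonzero (it is 1 if $m=0$), and the leading minor of order $m+1$ vanishes. This expresses $G^{(2m+1)}$ as a rational function of lower derivatives with a nonvanishing denominator. So $G$ solves an analytic differential equation and is analytic near $\alpha$. It then equals its rational Taylor series there, contradicting $\alpha\in X$. ∎

**Proof of Theorem 3.** (a) Suppose that, for some $k$, nonzero relations exist on a set of tuples of positive measure. We show that $G$ is rational.

Fix $\alpha\in J$ and let $\Gamma$ be the formal Taylor series of $G$ at $\alpha$. The model contains $G(\alpha+\lambda T)$ for all small $\lambda$. Expanding a relation in $\lambda$ shows that the $2^k$ formal series $\prod_{i\in A}\Gamma(\lambda t_i)$ are linearly dependent, where $t_i$ is the test result at $z_i$. The maximal minors of their coefficient matrix are polynomials in $(t_1,\dots,t_k)$. They vanish on a set of positive measure, and hence identically.

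Take the least $k$ for which these series are dependent at every $(t_1,\dots,t_k)$. Fix $t_2,\dots,t_k$ so that their products $m(\lambda)$ are independent. The series in $(m(\lambda),\Gamma(\lambda t)m(\lambda))$ are then dependent over the field $\mathbb R(t)$. Clearing denominators gives

$$P(t,\lambda)=\Gamma(\lambda t)\,Q(t,\lambda),$$

where $P$ and $Q$ are combinations of the entries of $m(\lambda)$ with polynomial coefficients in $t$, not all zero. In particular, they have bounded degree in $t$. The independence of $m$ gives $Q\ne0$.

For an integer $e$, collect the terms of the form $t^j\lambda^{j+e}$. In $P$ and $Q$ these terms are $\lambda^eP_e(\lambda t)$ and $\lambda^eQ_e(\lambda t)$, where $P_e$ and $Q_e$ are polynomials because $j$ is bounded. Multiplication by $\Gamma(\lambda t)$ preserves $e$, so $P_e=\Gamma Q_e$. Some $Q_e$ is nonzero, so $\Gamma$ is rational. Since $\alpha$ was arbitrary, Lemma 2 shows that $G$ is rational.

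Thus, if $G$ is not rational, almost every tuple has no nonzero relation. The remaining conclusions follow as in the proof of Theorem 2(a). If $G$ is analytic, a relation valid on an open subset of the convex set $B$ is valid on all of $B$, which gives the last claim.

(b) Write $G=P/Q$ in lowest terms, with $m=\max(\deg P,\deg Q)$. Let $\mathcal E$ be the polynomials in $z$ of degree at most $m$, and take a basis of $\mathcal E\times\mathcal E$. For every $\beta$, the pair

$$P_\beta=P(\beta_0+\beta_1'z),\qquad Q_\beta=Q(\beta_0+\beta_1'z)$$

gives a nonzero element of $N_\beta$. If $\beta_1\ne0$, these polynomials are coprime by Bézout's identity, and one of them has degree $m$. Any other pair with the same ratio is a polynomial multiple of this one, and the degree bound makes the multiplier constant. So $\dim N_\beta=1$. ∎

**Proof of Theorem 4.** Fix a regular $\beta$. Write $\rho=\rho_\beta$ and $Q=\mathbf b'u$, which is nonzero almost everywhere.

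(a) Write the relation of Lemma 1 as $F_{\mathbf z}=\sum_AF_A\prod_{i\in A}\delta_i$, and define the homogeneous polynomial

$$\Phi(y)=\sum_AF_A\prod_{i\in A}\mathbf a(z_i)'y\prod_{i\notin A}\mathbf b(z_i)'y.$$

For any parameter $\tilde\beta$ and any $y\in N_{\tilde\beta}$, it equals $F_{\mathbf z}\{d(z_1;\tilde\beta),\dots,d(z_n;\tilde\beta)\}\prod_i\mathbf b(z_i)'y=0$. So $\Phi\in\mathcal I$.

Let $s=\rho'x/Q\in\mathcal T_\beta$. The derivative of $\mathbf a'y/\mathbf b'y$ at $u$ in the direction $x$ is $s$. Therefore, almost surely,

$$0=\nabla\Phi(u)'x=\Big(\prod_iQ_i\Big)\sum_is_i\,\partial_iF_{\mathbf z}(d_1,\dots,d_n).$$

Put $\Lambda=\sum_is_iR_i(D_i-d_i)/v_i$. By (A.2), $E(\psi\Lambda\mid\mathbf z)=n^{-1}\sum_iw_is_i$. Also $E(\Lambda\mid\mathbf z)=0$ and $E\Lambda^2=nE(\pi s^2/v)$. The Cauchy–Schwarz inequality gives

$$E\operatorname{Var}(\psi\mid\mathbf z)\ge\frac{\{E(ws)\}^2}{nE(\pi s^2/v)},$$

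and (A.3) completes the proof.

(b) *Step 1: a family of relations.* For $r-1$ points, let $V(\delta)\in\mathbb R^r$ be the vector of signed maximal minors of the matrix with rows $\{\mathbf a(z_i)-\delta_i\mathbf b(z_i)\}'$. It is orthogonal to these rows and has degree at most one in each $\delta_i$. When $\delta_i=d(z_i;\tilde\beta)$, it lies in $N_{\tilde\beta}$ if $\tilde\beta$ is regular, and it is zero otherwise. Hence the following are relations at every tuple:

$$F_0=V(\delta_1,\dots,\delta_{r-1})'\{\mathbf a(z_r)-\delta_r\mathbf b(z_r)\},\qquad F_\Phi=\tilde\Phi(V^{(1)},\dots,V^{(m)}).$$

Here $\Phi$ runs through a basis of the degree-$m$ members of $\mathcal I$, for each $m\ge1$. The form $\tilde\Phi$ is the symmetric multilinear form with $\tilde\Phi(y,\dots,y)=\Phi(y)$, and the $V^{(j)}$ are formed from disjoint groups of $r-1$ points.

For one of these relations $F$, and a monomial $e$ in the coordinates of its points, put

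$$\ell(z)=\sum_jE\{e\,\partial_jF(d_1,d_2,\dots)\mid z_j=z\}.$$

Let $\mathcal L$ be the linear span of these functions.

*Step 2: the orthogonal complement of $\mathcal L$ in $L^2(g)$ is contained in $\mathcal T_\beta$.* Let $s\perp\mathcal L$. Since $e$ is an arbitrary monomial, for each $F$ above and almost every tuple,

$$\frac{\partial}{\partial\varepsilon}F(d_1+\varepsilon s_1,\,d_2+\varepsilon s_2,\dots)\Big|_{\varepsilon=0}=0. \tag{A.5}$$

The vectors $\rho(z)$ span $u^\perp$, so $\rho(z_1),\dots,\rho(z_{r-1})$ are independent for almost every choice of points. For such a choice, take $x$ with $\rho(z_i)'x=s_iQ_i$ for $i<r$. Then

$$\{\rho(z_i)-\varepsilon s_i\mathbf b(z_i)\}'(u+\varepsilon x)=O(\varepsilon^2),\qquad i<r.$$

These rows have full rank near $\varepsilon=0$, and $V$ spans their null space. Consequently

$$V(d+\varepsilon s)=\kappa(\varepsilon)(u+\varepsilon x)+O(\varepsilon^2) \tag{A.6}$$

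for a smooth scalar $\kappa$ with $\kappa(0)\ne0$.

By (A.6), equation (A.5) for $F_0$ says that $\rho(z_r)'x=s_rQ_r$. Fixing suitable $z_1,\dots,z_{r-1}$ by Fubini's theorem, we obtain one vector $x$ with $s=\rho'x/Q$ almost everywhere.

Now (A.6) holds with this $x$ for almost every group of points. Equation (A.5) for $F_\Phi$ becomes $\prod_j\kappa_j(0)\,\nabla\Phi(u)'x=0$. Hence $s\in\mathcal T_\beta$.

*Step 3: kernels with nearly optimal variance.* Subtract from $w(z_1)Y_1$ a finite linear combination, with rational coefficients, of the variables $eF(Y_1,Y_2,\dots)$ and $e(z_1)(1-R_1/\pi_1)$. Enumerate the resulting kernels as $\xi_1,\xi_2,\dots$. They are bounded, do not depend on $(g,\beta)$, and have mean $\theta_w$ throughout the model.

Since $Y-d=R(D-d)/\pi-d(1-R/\pi)$, their projections have the form

$$\xi_j^*=(wd-\theta_w)+(w-\ell)\frac{R(D-d)}\pi-\{(w-\ell)d+e_0\}\Big(1-\frac R\pi\Big),$$

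with $\ell\in\mathcal L$ and $e_0$ a polynomial. The three terms are orthogonal, and the choice of $e_0$ makes the last one arbitrarily small in $L^2$. Put $\zeta_j=E(\xi_j^*)^2$. Since $v/\pi$ is bounded above and below, Hilbert space duality and Step 2 give

$$\inf_j\zeta_j=\operatorname{Var}(wd)+\inf_{\ell\in\mathcal L}E\Big[(w-\ell)^2\frac v\pi\Big]=\operatorname{Var}(wd)+\sup_{s\perp\mathcal L}\frac{\{E(ws)\}^2}{E(\pi s^2/v)}\le\sigma^2.$$

Equality holds by (a) and (A.1). The $\xi_j^*$ are dense in a closed affine subspace of $L^2$. If $\chi$ is its element of least norm, then $E\chi^2=\sigma^2$ and $E(\xi_j^*-\chi)^2=\zeta_j-\sigma^2$.

*Step 4: selection from the data.* We use sample splitting as in Schick (1986). Each $\zeta_j$ is the mean of a fixed bounded kernel, so it has a U-statistic estimate $\hat\zeta_j$. There are constants $C_j$, free of $(g,\beta)$, such that $E(\hat\zeta_j-\zeta_j)^2\le C_j/n$ and the bound (A.1) for $\xi_j$ is at most $C_j/n^2$.

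Let $J_n\to\infty$ so slowly that $\sum_{j\le J_n}C_j=o(n)$ and all these statistics can be computed from half the sample. On each half, choose the index $\hat\jmath\le J_n$ that minimizes $\hat\zeta_j$. Evaluate the U-statistic of $\xi_{\hat\jmath}$ on the other half, and let $\psi_n$ be the average of the two results. It is unbiased because the halves are independent.

Since $E\max_{j\le J_n}|\hat\zeta_j-\zeta_j|\to0$, we have $E\zeta_{\hat\jmath}\to\sigma^2$. Conditioning on the selecting half and applying (A.1) and Step 3,

$$nE\Big\{\psi_n-\theta_w-\frac1n\sum_i\chi(O_i)\Big\}^2\to0.$$

This proves (b).

(c) Use the representation from Theorem 3(b). The coefficient vector $u(\beta)$ of $(P_\beta,Q_\beta)$ is a polynomial in $\beta$. The set $\mathcal I$ generates the ideal of the Zariski closure of the image of $(\lambda,\beta)\mapsto\lambda u(\beta)$.

A dominant morphism of irreducible complex varieties is smooth on a nonempty Zariski open subset of its source (Hartshorne, 1977, Lemma III.10.5). Its differential is surjective onto the Zariski tangent space there. The complement of that subset meets the real parameter space in a null set. So for almost every real $\beta$, the vectors $x$ in the definition of $\mathcal T_\beta$ form the span of $u$ and the derivatives $\partial u/\partial\beta_j$.

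The vector $u$ gives $s=0$, and $\partial u/\partial\beta_j$ gives $s=\partial d/\partial\beta_j$. Thus $\mathcal T_\beta$ is the span of the components of $\dot d$, and (4.1) becomes (4.2). ∎
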